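# The Exact Dimension of Value-Equivalent Model Spaces at Every Finite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is value equivalent to its environment if it reproduces the Bellman updates of chosen functions under chosen policies. For $S$ states, $A$ actions, $m\le A$ independent policies and $k$ independent functions, Grimm et al. bounded the dimension of the space of such models by $S(SA-mk)$. Their bound concerns a single update. We determine the dimension exactly for any finite set $H$ of update horizons, any number of policies and any finite set of functions, in almost every environment and for almost every choice of policies. For example, if the functions are independent modulo constants and $1\notin H$, the dimension is
$$S\,\big(A(S-1)-m\min\{k|H|,\,S-1\}\big)_+ .$$
Policies therefore keep removing dimensions well beyond $m=A$, and horizons enter as a third factor. For consecutive horizons and generic functions, the corresponding upper bound holds in every environment satisfying an explicit condition. We also determine, to within one, how many policies identify the transition kernel. One function, one horizon $n\ge2$ and $A(S-1)+1$ policies generically suffice.

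## 1 Introduction

The value equivalence principle of Grimm et al. [7] asks a model to be correct only on the Bellman updates that an agent intends to compute. Its usefulness depends on how much freedom this requirement leaves. The main quantitative result of [7], Proposition 2, states that $m$ independent policies and $k$ independent functions leave at most
$$S(SA-mk) \tag{1}$$
dimensions. At most $A$ policies can contribute to this bound, so a few functions leave most of the model undetermined.

Agents often apply their models several times in succession, and later work defined value equivalence for $n$ updates [8, 9]. That work gives inclusions between model spaces and performance bounds, but does not compute dimensions. The argument behind (1) does not extend, because $n$-step constraints are nonlinear and couple the transitions out of different states. Counting equations is also insufficient, since an upper bound on the dimension requires a proof that the equations are independent.

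Our main contribution is an exact formula for the generic dimension at every finite set of horizons (Theorem 1). At horizon one it sharpens (1). At larger horizons it shows that the product of policies and functions continues to govern the dimension until no freedom remains. For consecutive horizons we also prove a version for fixed environments, including deterministic ones (Theorem 2). We then derive the number of policies that identify the environment (Theorem 3) and the capacity needed to represent a value-equivalent model (Corollary 1).

## 2 Background

We consider a Markov decision process (MDP) with $S\ge2$ states, $A\ge2$ actions, discount $\gamma\in(0,1)$, expected rewards $r(s,a)$ and transition kernel $P$. As in Proposition 2 of [7], the rewards are known and a model is a kernel $\tilde P$. Put $d=S-1$. The kernels form a polytope $\mathbb P$ of dimension $SAd$. A kernel has *full support* if all its entries are positive.

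A policy $\pi$ assigns a probability vector $\pi(s)\in\mathbb R^A$ to each state. It induces a reward vector $r_\pi$, a transition matrix $P_\pi$ and a Bellman operator
$$\mathcal T_\pi v=r_\pi+\gamma P_\pi v,\qquad v\in\mathbb R^S .$$
The operator of a model $\tilde P$ is $\tilde{\mathcal T}_\pi$. We write $\bar v$ for the class of $v$ modulo constant functions, $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$.

All model spaces below are semialgebraic, that is, described by finitely many polynomial equations and inequalities. The dimension of such a set is the largest dimension of a smooth manifold it contains. For convex sets, including the spaces bounded in (1), this equals the affine-hull dimension used in [7]. "Almost every" refers to Lebesgue measure.

## 3 Value equivalence over several horizons

Let $\Pi=(\pi_1,\dots,\pi_m)$ be policies, $\mathcal V\subset\mathbb R^S$ a finite nonempty set of functions, and $H$ a finite nonempty set of positive integers.

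**Definition 1.** The space of models that are value equivalent to $P$ at horizons $H$ is
$$\mathbb P^H(\Pi,\mathcal V)=\{\tilde P\in\mathbb P:\ \tilde{\mathcal T}_\pi^{\,n}v=\mathcal T_\pi^{\,n}v\ \text{ for all }\pi\in\Pi,\ v\in\mathcal V,\ n\in H\}.$$

The case $H=\{1\}$ is the space of [7], and $H=\{n\}$ is the order-$n$ space of [8]. The functions will matter only through two integers:
$$k=\dim\operatorname{span}\{\bar v:v\in\mathcal V\},\qquad \kappa=\dim\operatorname{span}\{(1,\bar v):v\in\mathcal V\}.$$
If some affine combination of $\mathcal V$ is constant, as happens with state-aggregation features, then $\kappa=k+1$. Otherwise $\kappa=k$. All proofs are in Appendix A.1.

### 3.1 Consecutive horizons

We begin with the case that is linear in the model.

**Proposition 1.** *Let $Y(\pi)=\operatorname{span}\{\overline{\mathcal T_\pi^{\,p}v}:0\le p<n,\ v\in\mathcal V\}$. For all $P,r,\Pi,\mathcal V$, the space $\mathbb P^{[n]}(\Pi,\mathcal V)$ is a polytope, and*
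$$\dim\mathbb P^{[n]}(\Pi,\mathcal V)\le\sum_s\Big(Ad-\dim\sum_{i=1}^m\pi_i(s)\otimes Y(\pi_i)\Big),$$
*with equality if $P$ has full support. For $n=1$ the right side is $\sum_s(Ad-m_sk)$, where $m_s$ is the rank of $\pi_1(s),\dots,\pi_m(s)$.*

Call $\Pi$ *statewise independent* if $m_s=m$ at every state. This is how the independence hypothesis behind (1) has to be read (Appendix A.2). For such policies, and functions independent modulo constants, Proposition 1 lowers (1) by $SA$ and gives equality under full support. This step is elementary. The remaining tasks are to evaluate the ranks when $n>1$ and to handle horizon sets for which the constraints are nonlinear.

### 3.2 The dimension at every set of horizons

Let $h=|H\setminus\{1\}|$. Let $k_1=k$ if $1\in H$, and $k_1=0$ otherwise. Define
$$K=\min\{d,\ k_1+\kappa h\},\qquad \rho=\min\{Ad,\ mK-k_1(m-A)_+\}. \tag{2}$$

**Convention on rewards.** Theorems 1 and 3 and Corollary 1 hold for *every* $r$ when $\kappa=k$, and for almost every $r$ when $\kappa=k+1$.

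**Theorem 1.** *Fix any $\mathcal V$, $H$ and $m\ge1$. For almost every $(P,\Pi)$,*
$$\dim\mathbb P^H(\Pi,\mathcal V)=S(Ad-\rho). \tag{3}$$
*If $m\le A$, then for every statewise independent $\Pi$, equation (3) holds for almost every $P$.*

Each policy supplies $K$ constraints per state. The $k_1$ constraints from horizon one become redundant after $A$ policies. The theorem says that there is no other redundancy until all $SAd$ parameters are used up. Equation (3) concerns the whole space, including components far from $P$.

In particular, take $k$ functions independent modulo constants and one horizon $n\ge2$. The dimension is then $S(Ad-mk)_+$ for every $m$. At horizon one it never falls below $SA(d-k)$ when $P$ has full support.

The functions in Theorem 1 are arbitrary. Some restriction on the environment is necessary, and for $m>A$ so is some restriction on the policies (Appendix A.2).

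### 3.3 A bound for fixed environments

Sparse environments form a null set, so Theorem 1 does not cover them. For consecutive horizons we can move the genericity assumption from the environment to the functions.

**Definition 2.** A kernel $P$ is *responsive* if there are policies $\sigma,\sigma'$ such that every proper principal submatrix of $P_\sigma-P_{\sigma'}$ is invertible.

**Property 1.** *Almost every kernel is responsive. So is the kernel of every communicating MDP in which each state has an action that stays in place.*

**Theorem 2.** *Let $P$ be responsive, $r$ arbitrary, $H=[n]$ and $1\le k\le d$. For almost every choice of $m$ policies and $k$ functions,*
$$\dim\mathbb P^{[n]}(\Pi,\mathcal V)\le S\big(Ad-m\min\{nk,d\}+k(m-A)_+\big)_+ ,$$
*with equality if $P$ has full support.*

For $m\le A$ and $nk\le d$, the bound reads $S(Ad-mkn)$. The product in (1) thus gains the number of updates as a factor.

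## 4 Consequences for model learning

Definition 1 describes the zero set of a multi-step value-equivalence loss. We now ask when this loss forces the true kernel, and how large a model class must be to drive it to zero.

### 4.1 How many policies identify the environment

Suppose $H\ne\{1\}$, and let $m^*$ be the least $m$ for which $\rho=Ad$. Then $m^*=A$ if $k_1=d$, and otherwise
$$m^*=\left\lceil\frac{A(d-k_1)}{K-k_1}\right\rceil .$$

**Theorem 3.** *Let $H\neq\{1\}$. For almost every $(P,\Pi)$, the space $\mathbb P^H(\Pi,\mathcal V)$ is infinite if $m<m^*$, finite if $m=m^*$, and equal to $\{P\}$ if $m>m^*$. If $H=[n]$, it equals $\{P\}$ already at $m=m^*$.*

The extra policy cannot be removed in general (Appendix A.2). For one nonconstant function and one horizon $n\ge2$, we have $m^*=Ad$. By comparison, horizon one needs $d$ functions to identify a kernel with full support, however many policies are used.

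The table evaluates the formulas for a generic environment with $S=68$ and $A=4$, using five functions independent modulo constants. Here $\dim\mathbb P=18224$, and the best bound available from (1) is $17136$.

| Horizons | Dimension with 20 policies | $m^*$ |
|---|---|---|
| $\{1\}$ | 16864 | none |
| $\{2\}$ | 11424 | 54 |
| $\{1,2,3\}$ | 3264 | 25 |
| $\{1,2,3,4\}$ | 0 | 17 |

### 4.2 How much capacity a model needs

**Corollary 1.** *For almost every $\Pi$, some semialgebraic class $\mathcal M\subseteq\mathbb P$ of dimension $S\rho$ meets $\mathbb P^H(\Pi,\mathcal V)$ for every environment $P$. A semialgebraic class of smaller dimension does so only for a null set of environments.*

At horizon one, $SAk$ parameters suffice for any number of policies. At larger horizons the required capacity grows with $m$ until it equals that of a full model.

## 5 Related work

The closest result is Proposition 2 of Grimm et al. [7], and Proposition 1 refines its linear-algebra argument. Value-aware model learning [4] is an earlier approach with the same motivation. Order-$n$ value equivalence is due to [8], and its approximate form to [9]. It is observed in [8] that higher-order spaces may contain several models even when all policies and functions are used. Theorem 3 shows that, with known rewards and finite order, this happens only in a null set of environments.

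Letcher et al. [10] recover a kernel from the action values of $S$ generic reward functions, and from fewer when the kernel is sparse. They also exhibit environments that no collection of policies identifies from a single reward. Batra [1] shows that the kernels sharing optimal actions for all state-action rewards have local dimension $S(S-1)$ near a kernel with full support. Those papers observe action values or optimal actions, whereas we observe finitely many Bellman updates under one reward.

Passing from one Jacobian of maximal rank to a generic statement is standard. Gong [6] uses this principle for linear dynamics, conditionally on the existence of such a Jacobian. Our main work is to construct one for all $m$, $\mathcal V$ and $H$. The idea of degenerating a rank problem into a combinatorial count comes from the study of secant varieties, for example Draisma [3]. Using one more experiment to pass from finite to unique identification has a precedent for differential equations [11]. The diagonal scaling argument in Theorem 2 follows Fisher and Fuller [5].

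## 6 Conclusion

We have replaced the one-step bound (1) by an exact generic formula for every finite set of horizons. The formula gives the capacity that value equivalence requires and, within one policy, the point at which it forces the true model. Our results concern exact equalities, known rewards and stationary policies. They give no stability estimate and do not cover open-loop action sequences. We also leave open exactly when $m^*$ policies give uniqueness for nonconsecutive horizons.

## A Appendix

### A.1 Proofs

We use three standard facts.

**(F1)** A matrix whose entries are polynomials on an affine space has its maximal rank outside a proper algebraic subset, hence almost everywhere. Finitely many such ranks can therefore be maximized simultaneously. When computing a maximal rank we may use *signed* kernels and policies, whose rows sum to one but may have negative entries.

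**(F2)** If a sequence of matrices converges, all sufficiently late terms have rank at least that of the limit.

**(F3)** Semialgebraic dimension is additive on products and does not increase under semialgebraic maps. A semialgebraic set with empty interior is null [2, §2.8]. Hardt's theorem [2, Theorem 9.3.2] states that the image of a continuous semialgebraic map has a finite semialgebraic partition into sets $Y_i$ with the following property: over each $Y_i$, the map is a projection $Y_i\times Z_i\to Y_i$, up to a semialgebraic homeomorphism.

The exceptional sets below are semialgebraic, so Fubini's theorem applies to them.

Label the states $0,\dots,d$, and identify $\bar u$ with $(u(j)-u(0))_{j\in[d]}$. A difference $X$ of two signed kernels has zero row sums. It is described by the free coordinates $x_s=(X(j|s,a))_{a,\,j\in[d]}\in\mathbb R^A\otimes\mathbb R^d$, and
$$(X_\pi u)(s)=\langle x_s,\ \pi(s)\otimes\bar u\rangle . \tag{4}$$
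We write $\mathbb R^B$ for the vectors supported on $B$, and $D_t$ for the diagonal matrix with diagonal $t$. Checking the cases $m\le A$ and $m>A$ in (2) gives
$$\rho=k_1\min\{m,A\}+\min\{A(d-k_1),\ m(K-k_1)\}. \tag{5}$$

**Proof of Proposition 1.** Put $X=\tilde P-P$. By induction on $p$, the equalities $\tilde{\mathcal T}_\pi^{\,p}v=\mathcal T_\pi^{\,p}v$ for $p\in[n]$ are equivalent to $X_\pi\mathcal T_\pi^{\,p}v=0$ for $0\le p<n$. By (4), these say that each $x_s$ is orthogonal to $\sum_i\pi_i(s)\otimes Y(\pi_i)$. The model space is thus the intersection of $\mathbb P$ with an affine space through $P$ of the stated dimension. If $P$ has full support, it is interior to $\mathbb P$, and the intersection has that same dimension. ∎

We prove Theorem 1 through four lemmas. Fix positive probability vectors $\alpha_1,\dots,\alpha_m\in\mathbb R^A$ of which any $\min\{m,A\}$ are independent. For instance, normalize the vectors $(1,i,\dots,i^{A-1})$.

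**Lemma 1.** *For a finite set $E$ and an integer $0\le b\le|E|$, there are sets $B_1,\dots,B_m\subseteq E$ of size $b$ such that*
$$\sum_{j\in E}\dim\operatorname{span}\{\alpha_i:j\in B_i\}=\min\{A|E|,\ mb\}.$$

*Proof.* The case $b=0$ is trivial. Otherwise, list $E$ cyclically and take $m$ consecutive blocks of length $b$. The numbers $c_j$ of blocks containing $j$ sum to $mb$ and differ by at most one. Hence they are all at most $A$ or all at least $A$. The left side equals $\sum_j\min\{A,c_j\}$, which proves the claim. ∎

**Lemma 2.** *Let $F$ be a polynomial map on signed kernels whose Jacobian has maximal rank $R$. Then:*

1. *$\dim F(\mathbb P)=R$;*
2. *the preimage of any semialgebraic set of dimension less than $R$ is null;*
3. *for almost every $P\in\mathbb P$, the set $\mathbb P\cap F^{-1}(F(P))$ has dimension $SAd-R$.*

*Proof.* By (F1) and the constant rank theorem, the image of every nonempty open set contains a manifold of dimension $R$. This gives $\dim F(\mathbb P)\ge R$. It also shows that the preimage in part 2 has empty interior and is therefore null.

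If $\dim F(\mathbb P)>R$, some linear projection of $F(\mathbb P)$ to $\mathbb R^{R+1}$ has nonempty interior. Every point is critical for the composed map, contradicting Sard's theorem. This proves part 1.

Apply Hardt's theorem to $F|_{\mathbb P}$. By part 2, almost every $P$ maps into a piece with $\dim Y_i\ge R$. Its fibre then has dimension $\dim Z_i\le SAd-R$. Almost every $P$ is also an interior point of rank $R$, where the constant rank theorem gives the reverse inequality. ∎

The next lemma concerns the vectors that will appear in the Jacobian. Fix $s\in\{0,\dots,d\}$. For $t\in\mathbb R^d$, use the conventions $t_0=0$ and $e_0=0$, and define the polynomials
$$f_n(x)=\sum_{p=0}^{n-1}t_s^{\,n-1-p}x^p,\qquad f_n[x,y]=\frac{f_n(x)-f_n(y)}{x-y}.$$
Let $\mathcal N$ consist of the pairs in $H\times[k]$ and, if $\kappa=k+1$, also those in $(H\setminus\{1\})\times\{0\}$. Then $|\mathcal N|=k_1+\kappa h\ge K$. Given real numbers $C=(C_{jl})_{k<j\le d,\ 0\le l\le k}$, put
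$$u_{n,l}=f_n(t_l)\,e_l+\sum_{j>k}C_{jl}\,t_j\,f_n[t_j,t_l]\,e_j,\qquad (n,l)\in\mathcal N. \tag{6}$$
Let $U(C,t)\subseteq\mathbb R^d$ be their span, and let $I=[k]\setminus\{s\}$.

**Lemma 3.** *For almost every $C$ the following holds. Whenever $[k_1]\subseteq B\subseteq[d]$ and $|B|=K$, there are a sequence $t^{(\nu)}$ and vectors $z_j^{(\nu)}\in U(C,t^{(\nu)})$, $j\in B$, converging to limits that satisfy*
$$z_j=e_j\quad(j\in B\cap I),\qquad z_j\in e_j+\mathbb R^I\quad(j\in B\setminus I).$$

*Proof.* There are finitely many sets $B$, so fix one. Choose $t$ as follows:

- $t_j=0$ for $j\notin B$;
- $t_s=1$ if $s\in B$;
- $t_l=\theta$ for $l\in B\cap I$, where $\theta\to\infty$;
- the remaining $t_j$, with $j\in B$, $j>k$ and $j\ne s$, are constants to be chosen.

Let $N=\max H$ and $l\in B\cap I$. The polynomial $f_n$ is monic of degree $n-1$. Hence $u_{N,l}/f_N(\theta)\to e_l$, and for $n\in H\setminus\{N\}$,
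$$-\theta\Big(u_{n,l}-\frac{f_n(\theta)}{f_N(\theta)}u_{N,l}\Big)
=\sum_{j>k}\frac{\theta\,C_{jl}t_j}{\theta-t_j}\Big(f_n(t_j)-\frac{f_n(\theta)}{f_N(\theta)}f_N(t_j)\Big)e_j
\ \longrightarrow\ \sum_{j>k}C_{jl}t_jf_n(t_j)e_j . \tag{7}$$
For $l\notin B\cap I$, the vector $u_{n,l}$ does not depend on $\theta$. Let $Z$ have as columns these vectors and the limits (7), indexed by their pairs $(n,l)$. It has $|\mathcal N|-|B\cap I|\ge|B\setminus I|$ columns.

Every row of $Z$ outside $B\cup I$ vanishes. For a row $j>k$ this holds because $t_j=0$. The only other possibility is $j=s\in[k]\setminus B$. In that case $1\notin H$ and $t_s=0$, so $f_n(t_s)=0$ for all $n\in H$.

It therefore suffices to make the rows in $B\setminus I$ independent. The required $z_j$ are then linear combinations of the columns of $Z$. We choose these rows one at a time.

If $s\in B$, start with row $s$.

- If $s\le k$, this row has entry $f_n(1)=n$ in column $(n,s)$.
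- If $s>k$, set $C_{sl}=1$ for all $l$. The entries are $n$ in columns with $l\in B\cap I$. Every other column has $t_l=0$ and $n\ge2$, and its entry is $f_n[1,0]=n-1$.

In both cases row $s$ is nonzero.

Any other row $j\in B\setminus I$ has $j>k$, and its parameters $t_j$ and $(C_{jl})_l$ affect no other row. Its entries are $C_{jl}\,g_{n,l}(t_j)$, where
$$g_{n,l}(x)=\begin{cases}xf_n(x),&l\in B\cap I,\\ xf_n[x,t_l],&\text{otherwise.}\end{cases}$$
For fixed $l$ these polynomials are nonzero and have distinct degrees, with one possible exception: $g_{1,l}=0$ when $l\notin B\cap I$. Since $1\in H$ forces $[k]\subseteq B$, the exception can only be the column $(1,s)$ with $s\in[k]$. Row $s$ is nonzero in that column.

Take $(C_{jl})_l$ to be a unit vector and vary $t_j$. By independence of the polynomials, the possible values of row $j$ span all row vectors that vanish in the exceptional column. Together with row $s$, if that column exists, they span all row vectors. Fewer rows have been chosen than there are columns, so row $j$ can be chosen outside the span of its predecessors.

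This gives one $C$ for which the rows are independent. Keeping the chosen $t_j$ fixed, (F1) gives independence for almost every $C$. ∎

Now define
$$F(P)=(\mathcal T_\pi^{\,n}v)_{\pi\in\Pi,\ n\in H,\ v\in\mathcal V},$$
so that $\mathbb P^H(\Pi,\mathcal V)=\mathbb P\cap F^{-1}(F(P))$.

**Lemma 4.** *The Jacobian of $F$ always has rank at most $S\rho$. Equality holds at some signed $(P,\Pi)$, for every $r$ if $\kappa=k$, and for some $r$ if $\kappa=k+1$.*

*Proof.* The derivative of $\mathcal T_\pi^{\,n}v$ in the direction $X$ is
$$\gamma\sum_{p=0}^{n-1}(\gamma P_\pi)^{n-1-p}X_\pi\mathcal T_\pi^{\,p}v. \tag{8}$$
Because $P_\pi\mathbf 1=\mathbf 1$ and $X_\pi\mathbf 1=0$, this is a linear function of $(1,\bar v)$.

*Step 1: the upper bound.* Consider the Jacobian rows of one policy. Each horizon $n\ge2$ contributes at most $S\kappa$ dimensions. By (4), horizon one contributes exactly $Sk_1$. All these rows depend only on $X_\pi$, which has $Sd$ coordinates, so together they span at most $SK$ dimensions.

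By (4) again, the horizon-one rows of all policies span at most $Sk_1\min\{m,A\}$ dimensions. Each policy adds at most $S(K-k_1)$ more. The total is at most $S(mK-k_1(m-A)_+)$, and it is also at most $SAd$.

*Step 2: separating the states.* Number the states so that $\operatorname{span}\{\bar v\}$ has a basis $w_l=e_l+b_l$, $l\in[k]$, with $b_l$ supported on $\{k+1,\dots,d\}$. The span of the $(1,\bar v)$ contains vectors $(c_l,w_l)$ for suitable $c_l$. If $\kappa=k+1$, it also contains $(1,0)$.

Restrict to signed kernels with $P(j|s,a)=0$ for $j>s$. The direction $X$ remains unrestricted. Each $P_\pi$ is lower triangular, so component $s$ of (8) involves only $x_0,\dots,x_s$. The Jacobian is thus block triangular. Up to the factor $\gamma$, its $s$-th diagonal block has rows
$$\pi(s)\otimes\sum_{p=0}^{n-1}q^{\,n-1-p}\,\overline{\mathcal T_\pi^{\,p}v},\qquad q=\gamma P_\pi(s,s). \tag{9}$$
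The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks.

Let $R_s$ be the maximal rank of block $s$ over these kernels and all signed policies, and also over rewards if $\kappa=k+1$. By (F1), all the maxima are attained simultaneously. It is enough to prove $R_s\ge\rho$ for each $s$ separately.

*Step 3: reduction to the vectors (6).* Fix $s$, an action $a_*$ and an array $C$ as in Lemma 3. For parameters $\lambda,\mu>0$, put
$$L=\mathrm{Id}+\mu\sum_{j>k,\ l\in[k]}C_{jl}\,e_je_l^\top .$$
Set $P(j'|j,a_*)=\lambda L_{jj'}/\gamma$ for $j,j'\in[d]$. Set all other transitions into $[d]$ to zero, and put the remaining mass of each row on state $0$. This signed kernel is triangular. If $\kappa=k+1$, also take $r(j,a_*)=\mu C_{j0}$ for $j>k$, and all other rewards zero.

For a signed policy, write $t_j=\pi(a_*|j)$ for $j\in[d]$. Then
$$\overline{\mathcal T_\pi u}=\bar r_\pi+\lambda D_tL\,\bar u .$$
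Moreover $q=\lambda t_s$ if $s\ge1$, and $q=\gamma$ if $s=0$. In both cases $q/\lambda\to t_s$ as $\lambda\to\infty$.

Extend the second factor of (9) linearly from $(1,\bar v)$ to a pair $(c,w)$. It becomes
$$\sum_{p=0}^{n-1}q^{\,n-1-p}\Big((\lambda D_tL)^pw+c\sum_{p'<p}(\lambda D_tL)^{p'}\bar r_\pi\Big).$$
For $(c,w)=(c_l,w_l)$, divide by $\lambda^{n-1}$; the limit as $\lambda\to\infty$ is $f_n(D_tL)w_l$. For $(c,w)=(1,0)$ and $n\ge2$, divide by $\lambda^{n-2}$; the limit is $f_{n-1}(D_tL)\bar r_\pi$.

We have $D_tLe_j=t_je_j$ for $j>k$, and $D_tLe_l=t_le_l+\mu\sum_{j>k}C_{jl}t_je_j$ for $l\in[k]$. Hence the two limits are
$$f_n(t_l)e_l+\mu\sum_{j>k}C_{jl}t_jf_n[t_j,t_l]e_j+f_n(D_t)b_l
\qquad\text{and}\qquad
\mu\sum_{j>k}C_{j0}t_jf_{n-1}(t_j)e_j .$$
Divide the coordinates $j>k$ by $\mu$. This is the same invertible map for every policy, so it preserves the rank. Now let $\mu\to\infty$. Since $f_n[x,0]=f_{n-1}(x)$, the limits are exactly the vectors (6).

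Choose $\pi_i(s)=\alpha_i$, and let $t^i$ be the vector $t$ of policy $\pi_i$. Two applications of (F2) give
$$R_s\ge\dim\sum_{i=1}^m\alpha_i\otimes U(C,t^i). \tag{10}$$
Because $A\ge2$, the coordinates of $t^i$ are arbitrary, except that $t^i_s=\alpha_i(a_*)>0$ when $s\ge1$. Each vector (6) is homogeneous in $t$, so $U(C,ct)=U(C,t)$ for $c\ne0$. Thus (10) holds whenever all $t^i_s$ are nonzero. By (F2), it holds for all $t^1,\dots,t^m\in\mathbb R^d$.

*Step 4: counting.* Apply Lemma 1 with $E=[d]\setminus[k_1]$ and $b=K-k_1$, and add $[k_1]$ to each resulting set $B_i$. Apply Lemma 3 to each $B_i$, obtaining limits $z_{ij}$. By (10) and (F2), $R_s$ is at least the rank of the vectors $\alpha_i\otimes z_{ij}$, $j\in B_i$.

The vectors with $j\in I$ equal $\alpha_i\otimes e_j$ and lie in $\mathbb R^A\otimes\mathbb R^I$. The others are congruent to $\alpha_i\otimes e_j$ modulo this subspace. Therefore
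$$R_s\ge\sum_{j\in[d]}\dim\operatorname{span}\{\alpha_i:j\in B_i\}=\rho,$$
where the equality follows from Lemma 1 and (5). ∎

**Proof of Theorem 1.** By Lemma 4 and (F1), under the convention on rewards, $F$ has maximal rank $S\rho$ for almost every $\Pi$. Lemma 2 gives (3).

Now let $\Pi$ be statewise independent, so that $\rho=mK$. For $b\in\mathbb R^S$, let $\Phi_b$ send a matrix $M$ with unit row sums to the $n$-fold iterates of $u\mapsto b+\gamma Mu$ on $v$, for $n\in H$ and $v\in\mathcal V$.

Apply Lemma 4 with one policy. If $\kappa=k$, the choice $r(s,a)=b(s)$ shows that $\Phi_b$ has maximal rank $SK$ for every $b$. If $\kappa=k+1$, this holds for some $b$, and hence for almost every $b$. Each map $r\mapsto r_{\pi_i}$ is a linear surjection, so in that case it holds at all the $r_{\pi_i}$ for almost every $r$.

Statewise independence makes $P\mapsto(P_{\pi_1},\dots,P_{\pi_m})$ an affine surjection onto tuples of matrices with unit row sums. The map $F$ is this surjection followed by $\prod_i\Phi_{r_{\pi_i}}$. Its maximal rank is therefore $mSK$, and Lemma 2 applies. ∎

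**Proof of Property 1.** In a communicating MDP the uniform policy $\sigma$ has an irreducible matrix $P_\sigma$. Its proper principal submatrices have spectral radius less than one. If $\sigma'$ always stays in place, every proper principal submatrix of $P_\sigma-P_{\sigma'}=P_\sigma-\mathrm{Id}$ is therefore invertible. With these two policies fixed, the corresponding minors are nonzero polynomials in $P$. They are thus nonzero for almost every $P$. ∎

**Proof of Theorem 2.** Almost every $v_1,\dots,v_k$ are independent modulo constants. Then $k_1=\kappa=k$ and $K=\min\{nk,d\}$, and the claimed bound is $S(Ad-\rho)$. Each $Y(\pi)$ contains the $\bar v_l$ and has dimension at most $K$. Hence
$$\dim\sum_i\pi_i(s)\otimes Y(\pi_i)\le\rho .$$
By Proposition 1 and (F1), it suffices to attain equality for each $s$ separately, using signed policies. In this proof $e_j$ denotes the indicator of state $j$ in $\mathbb R^S$.

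Choose a set $E$ of $d-k$ states not containing $s$, and take $B_1,\dots,B_m\subseteq E$ of size $K-k$ from Lemma 1. For almost every $\mathcal V$, the $\bar v_l$ and the $\bar e_j$, $j\in E$, form a basis modulo constants. Put $Q=P_\sigma-P_{\sigma'}$ and $\delta=r_\sigma-r_{\sigma'}$.

Fix $i$ and write $B=B_i$. There is a real vector $\tau$ supported on $B$ such that $W=\gamma(D_\tau Q)_{BB}$ has distinct nonzero complex eigenvalues. To see this, add the indices of $B$ one at a time. With the new entry of $\tau$ equal to zero, the eigenvalues are the previous ones together with $0$. For a small nonzero entry they remain distinct, and they are nonzero because the corresponding principal minor of $Q$ is nonzero. In particular $W$ has a real cyclic vector $z$.

Define $\pi_i(j)=\alpha_i+\lambda\tau_j(\sigma(j)-\sigma'(j))$, so that $\pi_i(s)=\alpha_i$. Viewing $\alpha_i$ as a state-independent policy,
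$$\mathcal T_{\pi_i}u=\mathcal T_{\alpha_i}u+\lambda D_\tau(\delta+\gamma Qu).$$
For $1\le p<n$ and $\lambda\to\infty$, it follows that
$$\lambda^{-p}\,\mathcal T_{\pi_i}^{\,p}v_l\to W^{p-1}y_l,\qquad y_l=D_\tau(\delta+\gamma Qv_l)\in\mathbb R^B .$$
Since $W$ is invertible, $y_l$ takes every value in $\mathbb R^B$ as $v_l$ varies. For $y_l=W^{(l-1)(n-1)}z$, the limits span $\mathbb R^B$, because $|B|\le k(n-1)$. By (F1) they span $\mathbb R^B$ for almost every $\mathcal V$. If $B$ is empty, take $\tau=0$, and there is nothing to check.

Choose one $\mathcal V$ that satisfies these conditions for all $i$. By (F2), for large $\lambda$ the rank at state $s$ is at least
$$\dim\sum_i\alpha_i\otimes\operatorname{span}\{\bar v_l,\ \bar e_j: l\in[k],\ j\in B_i\}.$$
This equals $\rho$ by Lemma 1 and (5). ∎

For Theorem 3 we need to know that one function determines the kernel when all policies are used.

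**Lemma 5.** *Let $n\ge2$, $v\in\mathbb R^S$, and let $P$ have full support. For two actions $a,b$, put $Q=P_a-P_b$, $\delta=r(\cdot,a)-r(\cdot,b)$ and $w=\delta+\gamma Qv$. Suppose that*

- *$Q$ has rank $d$ and no zero diagonal entry;*
- *$w$ has no zero entry;*
- *$\delta$ is not a negative multiple of $Qv$.*

*If $\tilde P\in\mathbb P$ satisfies $\tilde{\mathcal T}_\pi^{\,n}v=\mathcal T_\pi^{\,n}v$ for every policy $\pi$, then $\tilde P=P$.*

*Proof.* Fix a state $j$ and an action $a'$. Let $\pi_x$ play $a'$ outside $j$. At $j$, let it play $a$ with probability $x$ and $b$ otherwise. With $e_j$ the indicator of $j$,
$$\mathcal T_{\pi_x}u=\mathcal T_{\pi_0}u+x\,(\delta+\gamma Qu)_j\,e_j .$$
By induction, $\mathcal T_{\pi_x}^{\,p}v$ is a polynomial in $x$ of degree at most $p$, whose coefficient of $x^p$ is $(\gamma Q_{jj})^{p-1}w_je_j$.

Put $\beta_j=(\gamma Q_{jj})^{n-2}w_j\ne0$. In $\mathcal T_{\pi_x}^{\,n}v$, the coefficient of $x^n$ at state $j$ is $\gamma Q_{jj}\beta_j$. The coefficient of $x^{n-1}$ at a state $s\ne j$ is $\gamma P(j|s,a')\beta_j$. Define $\tilde Q,\tilde w,\tilde\beta_j$ from $\tilde P$ in the same way. Comparing coefficients gives
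$$\tilde Q_{jj}\tilde\beta_j=Q_{jj}\beta_j,\qquad \tilde P(j|s,a')\tilde\beta_j=P(j|s,a')\beta_j\quad(s\ne j).$$
Full support shows that $c_j=\beta_j/\tilde\beta_j$ is well defined and positive. Taking $a'=a$ and $a'=b$ yields $\tilde Q_{sj}=c_jQ_{sj}$ for all $s,j$.

Since $\tilde Q\mathbf 1=0$ and $\ker Q=\mathbb R\mathbf 1$, all the $c_j$ equal one number $c>0$. Thus $\tilde Q=cQ$, and $\beta_j=c\tilde\beta_j$ becomes $w=c^{n-1}\tilde w$. Equivalently,
$$(c^{n-1}-1)\,\delta+(c^n-1)\,\gamma Qv=0 .$$
If $c\ne1$, both coefficients are nonzero and have the same sign, contradicting the last hypothesis. So $c=1$, and $\tilde P(j|s,a')=P(j|s,a')$ for all $a'$ and all $s\ne j$. The row sums determine the remaining entries. ∎

**Proof of Theorem 3.** The cases $m<m^*$ and $m=m^*$ follow from Theorem 1, since a semialgebraic set of dimension zero is finite. If $H=[n]$, the space is convex, so it is a single point whenever it is finite.

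Let $m>m^*$, and pick $v\in\mathcal V$ and $n\in H\setminus\{1\}$. We check that the hypotheses of Lemma 5 hold almost everywhere. The map $P\mapsto Q$ sends signed kernels onto the matrices with zero row sums, which gives the first hypothesis. If $v$ is nonconstant, $Q\mapsto Qv$ is onto $\mathbb R^S$. Since $S\ge2$, the other two then hold for every $r$ and almost every $P$. If $v$ is constant, then $\kappa=k+1$ and $Qv=0$, and they hold for almost every $r$.

Fix such a $P$, together with policies $\pi_1,\dots,\pi_{m^*}$ that leave finitely many models. For each remaining $\tilde P\ne P$, Lemma 5 shows that the polynomial map $\pi\mapsto\tilde{\mathcal T}_\pi^{\,n}v-\mathcal T_\pi^{\,n}v$ is not identically zero. Almost every $\pi_{m^*+1}$ avoids the zero sets of these finitely many maps. Fubini's theorem completes the proof. ∎

**Proof of Corollary 1.** For almost every $\Pi$, Lemmas 2 and 4 give $\dim F(\mathbb P)=S\rho$. In Hardt's decomposition of $F|_{\mathbb P}$, choose one point of each $Z_i$. This gives a semialgebraic set $\mathcal M$ that $F$ maps bijectively onto $F(\mathbb P)$. It has dimension $S\rho$ and meets every fibre.

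Conversely, if $\dim\mathcal M<S\rho$, then $\dim F(\mathcal M)<S\rho$. By Lemma 2, $F^{-1}(F(\mathcal M))$ is null. ∎

### A.2 Examples with simple MDPs

**Independence is needed at every state.** Read literally, pointwise independence in [7] asks each policy to leave the span of the others at some state. Take $A=2$, a basis $\mathcal V$ of $\mathbb R^S$, and two deterministic policies that differ at exactly one state. Then (1) gives zero. However, the unused action is unconstrained at each of the other $d$ states, so the dimension is $d^2$. Proposition 1 gives this value.

**The policies cannot be arbitrary when $m>A$.** Take $\mathcal V=\{v\}$, $H=\{n\}$ and state-independent policies $\pi_i(s)=\alpha_i$. Any $A$ of these are statewise independent. For such a policy, $\mathcal T_\pi^{\,n}v$ is a polynomial of degree at most $n$ in $A-1$ action probabilities. Hence $F$ factors through $S\binom{A-1+n}{n}$ coefficients. By Lemma 2, for almost every $P$ the dimension is at least $S\big(Ad-\binom{A-1+n}{n}\big)$, however large $m$ is.

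**The environment cannot be arbitrary.** Suppose $P$ has full support and neither $P$ nor $r$ depends on the action. For $\mathcal V=\{v\}$ and $H=[n]$, the space $Y(\pi)$ is the same for all policies and has dimension at most $n$. Proposition 1 gives dimension at least $SA(d-n)$ for every $\Pi$.

**The extra policy in Theorem 3 can be necessary.** Take $r=0$ and $H=\{2\}$, and let $\mathcal V$ consist of the indicators of states $1,\dots,d$. Then $m^*=A$, and equivalence means $\tilde P_\pi^2=P_\pi^2$ for $\pi\in\Pi$. Let $\Pi$ consist of the $A$ policies that each play one fixed action. Let $J$ have all entries $1/S$, take $0<\varepsilon<1/d$, and set
$$P_a=J+\varepsilon(\mathrm{Id}-J),\qquad \tilde P_a=J-\varepsilon(\mathrm{Id}-J).$$
These are distinct kernels with full support and equal squares.

The derivative of squaring at $\tilde P_a$ is $X\mapsto\tilde P_aX+X\tilde P_a$. Its eigenvalues are $2$, $1-\varepsilon$ and $-2\varepsilon$, so it is invertible on the invariant subspace of matrices with zero row sums. By the implicit function theorem, a second equivalent kernel exists for all nearby $(P,\Pi)$. Uniqueness at $m=m^*$ therefore fails on a set of positive measure.
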